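# The Efficiency Bound Under Covariate Adaptive Randomization: A Proof by Reassignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rafi (2023) showed that, under covariate adaptive randomization (CAR), the semiparametric efficiency bound for the average treatment effect is that of Hahn (1998), evaluated at the target assignment proportions. We give a simpler proof. A sample from one CAR design can be converted into a sample from any other with the same targets. One redraws the assignments, moves observations to positions with matching labels, and fabricates the $o_p(n)$ observations that are missing. An elementary inequality shows that the fabrication is undetectable under local alternatives. The convolution and local asymptotic minimax bounds therefore carry over from i.i.d. sampling, with no likelihood expansion or limit theorem for dependent data. The same construction shortens the proof that the bound is attained.

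## 1 Introduction

Under covariate adaptive randomization (CAR), units are sorted into finitely many strata by their covariates, and treatment is assigned so that the treated share of each stratum approaches a target. Schemes such as permuted blocks make the assignments dependent, so the i.i.d. efficiency bound of Hahn (1998) for the average treatment effect (ATE) does not apply directly. The main result of Rafi (2023, Theorem 3.1) is that it remains the bound for every such scheme. We prove this under the same assumptions by showing that the CAR experiment and the i.i.d. experiment can simulate each other.

The existing proofs establish local asymptotic normality (LAN) for the dependent sample. Rafi uses a functional central limit theorem for partial sums evaluated at random times, a quotient rule for quadratic mean derivatives, and results on randomly indexed sequences. He then computes the tangent space. The most economical route we know of is due to Armstrong (2022), who expands the likelihood ratio by martingale methods. To obtain the bound for a given design, one must then show that the conditional information converges and differentiate the ATE along a least favorable submodel. Bai et al. (2023) build a convolution theorem for general parameters on Armstrong's expansion. Li and Simchi-Levi (2026, Theorem 1) reach a different conclusion, a variance inequality restricted to locally unbiased estimators.

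Our proof replaces the whole LAN analysis of the dependent sample by one finite-sample inequality, Lemma 3.1. Its proof uses basic properties of the Hellinger distance and Cauchy–Schwarz. What remains is a calculation about a single observation, Lemma 3.2, which needs no description of the tangent space. The only efficiency theory we cite is the textbook i.i.d. theory. The argument relies on the strata being finite in number, and it does not cover the outcome-adaptive designs that Armstrong allows.

Several ingredients are borrowed. The description of a CAR sample given its strata and assignments comes from Bugni, Canay and Shaikh (2018, 2019), and also underlies Rafi's Lemma C.4. Coupling a fixed-size design with a Bernoulli design goes back to Hájek (1960). That a few additional observations carry little information is a theme of Le Cam (1974) and Mammen (1986). Lemma 3.2 is Hahn's calculation, carried out with standard devices. Our contribution is to combine these into a comparison of entire experiments, which to our knowledge has not been used for CAR.

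Section 2 gives the setting. Section 3 states the bound and the two lemmas. Section 4, which the main proof does not use, treats efficient estimation, and Section 5 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 Preliminaries

Expectations without a subscript refer to the true population. For laws with densities $p$ and $p'$, write $d_{TV}(P,P')=\frac12\int|p-p'|$ and $H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard inequalities

$$
d_{TV}\le H,\qquad H^2\Big(\bigotimes_i P_i,\bigotimes_i P_i'\Big)\le\sum_i H^2(P_i,P_i'). \tag{2.1}
$$

The two assumptions below restate Assumptions 2.1, 2.3 and 2.4 of Rafi (2023).

### 2.1 The population

**Assumption 2.1.** The vector $W=(Y(0),Y(1),Z)\in\mathbb R^{2+k}$ of potential outcomes and covariates has law $Q_0\in\mathbf Q$. The model $\mathbf Q$ consists of all laws that are dominated by a fixed $\sigma$-finite product measure $\mu_0\otimes\mu_1\otimes\mu_Z$ and give both outcomes finite second moments.

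The stratum $S=\mathbb S(Z)$ is a known measurable function of $Z$ with finitely many values. The targets $\pi(s)\in(0,1)$ are also known. Given $W\sim Q$, draw $A\sim\mathrm{Bernoulli}(\pi(S))$, and put $Y=Y(A)$ and $X=(Y,A,Z)$. Let $\mathbf P$ be the resulting family of laws of $X$, with $P_0$ corresponding to $Q_0$. The ATE is

$$
\beta(P)=\mathbb E_Q[Y(1)-Y(0)]=\mathbb E_P[\varphi_1],\qquad \varphi_1=\frac{AY}{\pi(S)}-\frac{(1-A)Y}{1-\pi(S)},
$$

and $\beta_0=\beta(P_0)$. We call a pair $(a,s)$ a *cell* and write

$$
\lambda(s)=P(S=s),\qquad P^{a,s}=P(\,\cdot\mid A=a,S=s).
$$

### 2.2 The sample

Let $\mathbf S=(S_1,\dots,S_n)$ and $\mathbf A=(A_1,\dots,A_n)$ be the strata and assignments. Let $N_n(s)$ and $N_n(a,s)$ count the units in stratum $s$ and in cell $(a,s)$.

**Assumption 2.2.** The vectors $W_1,\dots,W_n$ are i.i.d., and we observe $X_i=(Y_i(A_i),A_i,Z_i)$. Given $W_1,\dots,W_n$, the vector $\mathbf A$ has a known law $\alpha_n(\cdot\mid\mathbf S)$ that does not depend on the population. Under $Q_0$,

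$$
N_n(1,s)/N_n(s)\overset{p}{\to}\pi(s)\quad\text{for every }s. \tag{2.2}
$$

We call such a sequence $\alpha=(\alpha_n)$ a *design*. Condition (2.2) presupposes that every stratum has positive probability under $Q_0$; Remark A.1 covers null strata.

**Example 2.1 (The i.i.d. design).** Independent $\mathrm{Bernoulli}(\pi(S_i))$ assignments satisfy (2.2) by the law of large numbers. They make $X_1,\dots,X_n$ i.i.d. with law $P$.

Given $\mathbf S$, the $W_i$ are independent with laws $Q(\cdot\mid S=S_i)$. Conditioning further on $\mathbf A$ changes nothing. So under any design and any population, the sample is generated in three stages:

$$
S_i\overset{\text{i.i.d.}}{\sim}\lambda,\qquad \mathbf A\mid\mathbf S\sim\alpha_n(\cdot\mid\mathbf S),\qquad (X_1,\dots,X_n)\mid\mathbf A,\mathbf S\sim\bigotimes_{i=1}^nP^{A_i,S_i}. \tag{2.3}
$$

Its law depends on $Q$ only through $P$, and we denote it by $P_n^\alpha$.

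## 3 The semiparametric efficiency bound

Let $m_a(z)=\mathbb E[Y(a)\mid Z=z]$ and

$$
\varphi_0(X)=\frac{A\,[Y-m_1(Z)]}{\pi(S)}-\frac{(1-A)[Y-m_0(Z)]}{1-\pi(S)}+\{m_1(Z)-m_0(Z)-\beta_0\}.
$$

The three terms are centered and orthogonal under $P_0$, so $\mathbb E[\varphi_0^2]$ equals

$$
\mathbb V_*=\mathbb E\left[\frac{\mathrm{Var}[Y(1)\mid Z]}{\pi(S)}+\frac{\mathrm{Var}[Y(0)\mid Z]}{1-\pi(S)}+\{m_1(Z)-m_0(Z)-\beta_0\}^2\right].
$$

**Definition 3.1.** A *path* with *score* $h\in L_2(P_0)$ is a family $(P_t)_{|t|<\varepsilon}$ in $\mathbf P$ through $P_0$, with densities $p_t$, such that

$$
\frac{\sqrt{p_t}-\sqrt{p_0}}t\to\frac12h\sqrt{p_0}\ \text{ in }L_2\text{ as }t\to0,\qquad \sup_t\mathbb E_{P_t}[Y^2]<\infty.
$$

The moment condition is the one under which Rafi (2023, Lemma C.2) differentiates the ATE.

Lemma 3.2 below shows that all multiples of $\varphi_0$ are scores. Let $\mathcal H$ be any set of scores containing them, for example the set of all scores. For each $h\in\mathcal H$, fix an arbitrary path with score $h$, taking the constant path for $h=0$. Let $P_{nh}$ be its member at $t=n^{-1/2}$, and let $\beta_{nh}=\beta(P_{nh})$. Write $\mathbb E_{nh}$ for expectation when the design is applied to this population.

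Estimators may be randomized. A sequence $T_n$ is *regular* if $\sqrt n(T_n-\beta_{nh})$ converges in law under these local alternatives, with the same limit for every $h\in\mathcal H$.

**Theorem 3.1 (Rafi 2023).** *Let Assumptions 2.1 and 2.2 hold, and let $G\sim\mathcal N(0,\mathbb V_*)$. Then $\mathbb V_*$ is the semiparametric efficiency bound for the ATE, in the following sense.*

*(a) The limit law of every regular sequence is that of $G+R$, for some $R$ independent of $G$.*

*(b) For every sequence $T_n$ and every loss $L:\mathbb R\to[0,\infty)$ that is even and nondecreasing on $[0,\infty)$,*

$$
\sup_{I\subseteq\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb E_{nh}\big[L\big(\sqrt n(T_n-\beta_{nh})\big)\big]\ \ge\ \mathbb E[L(G)].
$$

*(c) Some regular sequence has limit law $\mathcal N(0,\mathbb V_*)$.*

Parts (a) and (b) are the two conclusions established in Rafi's proof. Part (c) shows that no choice of submodels gives a larger bound.

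### 3.1 Simulating one design from another

Let $\alpha$ and $\alpha'$ be designs with the same strata and targets. Take a sample $\mathbf X'$ from $\alpha'$, with strata $\mathbf S$ and assignments $\mathbf A'$. Define the *reassigned sample* $\Phi_n(\mathbf X')$ as follows, using independent randomization.

1. Draw new assignments $\mathbf A\sim\alpha_n(\cdot\mid\mathbf S)$.
2. For $i=1,\dots,n$ in turn, put in position $i$ the first unused observation of $\mathbf X'$ that lies in cell $(A_i,S_i)$.
3. Whenever no such observation remains, fabricate one by a fresh draw from $P_0^{A_i,S_i}$.

With primes denoting counts in $\mathbf X'$, the number of fabricated observations is

$$
D_n=\sum_s|N_n(1,s)-N_n'(1,s)|\le n.
$$

Both designs satisfy (2.2), so bounded convergence gives $\mathbb E[D_n]/n\to0$. Put $\kappa=1/\min_{a,s}P_0(A=a,S=s)$.

**Lemma 3.1.** *If $P\in\mathbf P$ satisfies $H(P,P_0)\le M/\sqrt n$ and $\mathbf X'\sim P_n^{\alpha'}$, then*

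$$
d_{TV}\big(\text{law of }\Phi_n(\mathbf X'),\,P_n^\alpha\big)\le 2M\sqrt\kappa\;e^{2\kappa M^2}\sqrt{\mathbb E[D_n]/n}.
$$

*In particular, the distance tends to zero for fixed $M$, and it is exactly zero at $P=P_0$.*

The reason is that each fabricated observation costs $O(1/n)$ in squared Hellinger distance, and there are only $o_p(n)$ of them.

The map $\Phi_n$ uses $P_0$. This is legitimate because efficiency bounds at a fixed $P_0$ apply to all sequences of statistics, including those tailored to $P_0$. What matters is that $\Phi_n$ does not depend on the alternative $P$.

### 3.2 The least favorable path

The second lemma concerns one observation and does not involve the design.

**Lemma 3.2.** *Along every path with score $h$, we have $(\beta(P_t)-\beta_0)/t\to\mathbb E[\varphi_0h]$. Moreover, every multiple of $\varphi_0$ is the score of a path.*

With the classical theory, Lemma 3.2 gives Theorem 3.1 for the i.i.d. design. Lemma 3.1 then carries it to every other design.

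## 4 Efficient estimation of the ATE

Reassignment also yields the limit law of the oracle estimator $\widetilde\beta_n=\beta_0+n^{-1}\sum_i\varphi_0(X_i)$, and hence that of Rafi's feasible estimator $\widehat\beta_n$.

To define the latter, fix $J\ge2$. Using only $(\mathbf A,\mathbf S)$ and independent randomization, split each cell into $J$ folds whose sizes are within $J$ of $N_n(a,s)/J$. For a unit $i$ in stratum $s$ and fold $j$, let $\widehat m_{a,i}$ be a regression estimate trained on the units of cell $(a,s)$ outside fold $j$. Set

$$
\widehat\beta_n=\frac1n\sum_{i=1}^n\left\{\frac{A_i[Y_i-\widehat m_{1,i}(Z_i)]}{\widehat\pi(S_i)}-\frac{(1-A_i)[Y_i-\widehat m_{0,i}(Z_i)]}{1-\widehat\pi(S_i)}+\widehat m_{1,i}(Z_i)-\widehat m_{0,i}(Z_i)\right\}.
$$

Let $\rho_{a,s}(r)$ be the mean squared error of the regression method for $m_a$ when it is trained on $r$ i.i.d. draws from $Q_0(\cdot\mid S=s)$ and evaluated at another.

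**Assumption 4.1.** (i) For every cell, $\rho_{a,s}(r)\to0$ as $r\to\infty$. (ii) Either $\widehat\pi(s)=N_n(1,s)/N_n(s)$, or $\widehat\pi=\pi$ and the error in (2.2) is $O_p(n^{-1/2})$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, $\widetilde\beta_n$ is regular with limit law $\mathcal N(0,\mathbb V_*)$. If Assumption 4.1 also holds, then $\widehat\beta_n-\widetilde\beta_n=o_p(n^{-1/2})$, and $\widehat\beta_n$ is regular with the same limit.*

The Nadaraya–Watson estimator is $L_2$ consistent under every law with a square-integrable outcome, given two conditions (Devroye and Wagner 1980; Spiegelman and Sacks 1980). Its bandwidths must satisfy $b_r\to0$ and $rb_r^k\to\infty$, and its kernel must lie between positive multiples of the indicators of two balls centered at zero. With this method and sample proportions, the bound is therefore attained under Assumptions 2.1 and 2.2 alone.

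**Remark 4.1.** Assumption 4.1 differs in two places from the hypotheses printed for Rafi's Theorem 4.1. First, we state consistency within strata, which is how his proof uses it. Second, he states the rate condition for sample proportions, although his proof uses it for both choices of $\widehat\pi$. It is unnecessary for sample proportions, but it cannot be dropped when $\widehat\pi=\pi$. To see this, take one stratum, $\pi=1/2$ and $m_0=m_1=0$, and treat $\lfloor n/2+n^{7/8}\rfloor$ units for large $n$. Let the method return $r^{-1/8}$ for $m_1$ and $0$ for $m_0$. Then $\sqrt n\,|\widehat\beta_n-\widetilde\beta_n|$ has order $n^{1/4}$.

## 5 Conclusion

On $n^{-1/2}$-neighborhoods of the true population, CAR designs with the same strata and targets simulate one another with vanishing error. This explains why the assignment mechanism enters the bound only through its targets. Since Lemma 3.1 does not mention the ATE, the same transfer applies to parametric submodels and to other pathwise differentiable parameters.

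## Appendix A: Proofs of the theorems

We use the Hájek–Le Cam theory for i.i.d. data in the following form (van der Vaart 1998, Theorems 25.20 and 25.21 and Lemma 25.23).

**Theorem A.1 (Classical).** *Let the observations be i.i.d. Suppose that $\mathcal H$ contains all multiples of a function $\varphi$, and that $\beta$ has derivative $\mathbb E[\varphi h]$ along the path chosen for each $h\in\mathcal H$. Then conclusions (a) and (b) of Theorem 3.1 hold with $G\sim\mathcal N(0,\mathbb E[\varphi^2])$, the latter for lower semicontinuous $L$. Moreover, any estimator equal to $\beta_0+n^{-1}\sum_i\varphi(X_i)+o_p(n^{-1/2})$ under $P_0$ is regular with limit $G$.*

For (a) and (b), the cited theorems are applied to the linear tangent set $\mathbb R\varphi\subseteq\mathcal H$. They cover randomized estimators, because attaching an independent uniform variable to each observation changes neither the scores nor $\beta$.

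### A.1 Proof of Theorem 3.1

By Lemma 3.2, Theorem A.1 applies to the i.i.d. design with $\varphi=\varphi_0$.

Let $T_n$ be an estimator under the given design $\alpha$, and let $\Phi_n$ be reassignment from the i.i.d. design to $\alpha$. Then $T_n'=T_n\circ\Phi_n$ is a randomized estimator based on $n$ i.i.d. observations. Definition 3.1 gives $H(P_{nh},P_0)=O(n^{-1/2})$. So for each $h\in\mathcal H$, Lemma 3.1 shows that under the population $P_{nh}$,

$$
d_{TV}\big(\text{law of }\sqrt n(T_n-\beta_{nh}),\ \text{law of }\sqrt n(T_n'-\beta_{nh})\big)\to0. \tag{A.1}
$$

(a) If $T_n$ is regular, then $T_n'$ is regular with the same limit by (A.1). Theorem A.1 gives the form of this limit.

(b) Suppose first that $L$ is bounded and lower semicontinuous. By (A.1), the risks of $T_n$ and $T_n'$ differ by $o(1)$ uniformly over each finite $I$, so Theorem A.1 gives the inequality. For general $L$, apply this case to $\min(L^-,K)\le L$, where $L^-$ is the lower semicontinuous envelope of $L$, and let $K\to\infty$. The resulting bound is $\mathbb E[L^-(G)]$. It equals $\mathbb E[L(G)]$, because $L^-=L$ at zero and outside a countable set.

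(c) Exchange the two designs. Reassign the CAR sample to the i.i.d. design, and evaluate $\beta_0+n^{-1}\sum_i\varphi_0(X_i)$ on the result. By Theorem A.1 and Lemma 3.1, this estimator is regular with limit $G$. ∎

**Remark A.1.** One may also allow strata of $Q_0$-probability zero, and impose (2.2) only on the others. By Definition 3.1, the null strata have $P_{nh}$-probability $o(1/n)$. Conditioning $P_{nh}$ on their complement therefore changes the law of the sample by $o(1)$ in total variation under any design. It also keeps the Hellinger distance to $P_0$ of order $n^{-1/2}$. Lemma 3.1 on the remaining strata then gives (A.1).

### A.2 Proof of Theorem 4.1

*The oracle estimator.* Let $\mathbf X'$ be i.i.d. from $P_0$. By Lemma 3.1, $\mathbf X=\Phi_n(\mathbf X')$ has exactly the law of the CAR sample. In

$$
\Delta_n=\sum_i\varphi_0(X_i)-\sum_i\varphi_0(X_i'),
$$

the reused observations cancel. There remain $D_n$ fabricated and $D_n$ discarded observations, equally many of each in every stratum. Given $(\mathbf S,\mathbf A',\mathbf A)$, their contributions are independent, each with variance at most $\kappa\mathbb V_*$. Their conditional means cancel, since $\mathbb E[\varphi_0\mid A=a,S=s]$ does not depend on $a$. Hence $\mathbb E[\Delta_n^2]\le2\kappa\mathbb V_*\mathbb E[D_n]=o(n)$, and

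$$
\widetilde\beta_n(\Phi_n(\mathbf X'))=\beta_0+\frac1n\sum_i\varphi_0(X_i')+o_p(n^{-1/2}). \tag{A.2}
$$

By Theorem A.1, the left side is regular with limit $G$ under the i.i.d. design. By (A.1), so is $\widetilde\beta_n$ under $\alpha$.

*The feasible estimator.* It suffices to show $\widehat\beta_n-\widetilde\beta_n=o_p(n^{-1/2})$, since (A.2) then holds for $\widehat\beta_n$ too. This step is the usual cross-fitting argument (Chernozhukov et al. 2018), adapted to CAR as in Rafi (2023) and Bannick et al. (2023).

Write $\pi_1=\pi$ and $\pi_0=1-\pi$, and define $\widehat\pi_a$ likewise. Up to signs, $n(\widehat\beta_n-\widetilde\beta_n)$ is the sum over cells $(a,s)$ of

$$
\Big(\frac1{\widehat\pi_a(s)}-\frac1{\pi_a(s)}\Big)\sum_{i:\,(A_i,S_i)=(a,s)}[Y_i-m_a(Z_i)]\ +\ \sum_{j=1}^J\sum_{i\in F_j}w_ie_i.
$$

Here $F_j$ contains the units of both arms in stratum $s$ and fold $j$, and

$$
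w_i=1-\frac{\mathbb I\{A_i=a\}}{\widehat\pi_a(s)},\qquad e_i=\widehat m_{a,i}(Z_i)-m_a(Z_i).
$$

Let $\mathcal F$ be generated by the strata, assignments and folds. Given $\mathcal F$, the first sum has centered i.i.d. terms of finite variance by (2.3). The first term is thus $o_p(1)O_p(\sqrt n)$.

Given $\mathcal F$ and the $r_j$ training observations for fold $j$, the $e_i$ with $i\in F_j$ are i.i.d., because $Z$ has the same law in both cells of a stratum. Therefore

$$
\mathbb E\Big[\Big(\sum_{i\in F_j}w_ie_i\Big)^2\,\Big|\,\mathcal F\Big]\le\Big\{\sum_{i\in F_j}w_i^2+\Big(\sum_{i\in F_j}w_i\Big)^2\Big\}\rho_{a,s}(r_j).
$$

We have $\sum_{F_j}w_i^2=O_p(n)$, and Assumption 4.1(ii) gives

$$
\sum_{i\in F_j}w_i=\frac1J\Big\{N_n(s)-\frac{N_n(a,s)}{\widehat\pi_a(s)}\Big\}+O_p(1)=O_p(\sqrt n).
$$

Since $r_j\to\infty$ in probability, the conditional second moment is $o_p(n)$. The conditional Markov inequality gives $\sum_{F_j}w_ie_i=o_p(\sqrt n)$. ∎

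## Appendix B: Proofs of the lemmas

### B.1 Proof of Lemma 3.1

Let $\delta=H(P,P_0)$, and condition on the labels $(\mathbf S,\mathbf A',\mathbf A)$. They determine which observation goes to which position, and no observation is used twice. By (2.3), the entries of $\Phi_n(\mathbf X')$ are then independent. Entry $i$ has law $P^{A_i,S_i}$, except that the $D_n$ fabricated entries have laws $P_0^{A_i,S_i}$.

If the fabricated entries also had laws $P^{A_i,S_i}$, the output would have law $P_n^\alpha$, again by (2.3). Applying (2.1) conditionally and averaging over the labels gives

$$
d_{TV}\big(\text{law of }\Phi_n(\mathbf X'),P_n^\alpha\big)\le\max_{a,s}H(P^{a,s},P_0^{a,s})\cdot\mathbb E_P\big[\sqrt{D_n}\big], \tag{B.1}
$$

where the maximum is over cells of positive $P$-probability.

To bound the first factor, let $u$ and $v$ be the restrictions of $\sqrt p$ and $\sqrt{p_0}$ to the cell $(a,s)$. The triangle inequality gives

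$$
H(P^{a,s},P_0^{a,s})=\Big\|\frac u{\|u\|_2}-\frac v{\|v\|_2}\Big\|_2\le\frac{2\|u-v\|_2}{\|v\|_2}\le2\sqrt\kappa\,\delta.
$$

For the second factor, note that $D_n$ is a function of the labels. Their likelihood ratio is $\Lambda=\prod_i\lambda(S_i)/\lambda_0(S_i)$, because neither design depends on the population. Since $\lambda_0(s)\ge1/\kappa$ and $\sum_s|\lambda(s)-\lambda_0(s)|\le2\delta$,

$$
\mathbb E[\Lambda^2]=\Big(1+\sum_s\frac{(\lambda(s)-\lambda_0(s))^2}{\lambda_0(s)}\Big)^n\le(1+4\kappa\delta^2)^n\le e^{4\kappa M^2}.
$$

By Cauchy–Schwarz, $\mathbb E_P[\sqrt{D_n}]=\mathbb E[\Lambda\sqrt{D_n}]\le e^{2\kappa M^2}\sqrt{\mathbb E[D_n]}$. Substitute both bounds into (B.1) and use $\delta\le M/\sqrt n$. ∎

### B.2 Proof of Lemma 3.2

*The derivative.* We first recall a standard fact (cf. Ibragimov and Has'minskii 1981, Lemma I.7.2). If $\sup_t\mathbb E_{P_t}[f^2]<\infty$ along a path with score $h$, then

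$$
\frac{\mathbb E_{P_t}[f]-\mathbb E[f]}t=\int\frac{\sqrt{p_t}-\sqrt{p_0}}t\cdot f\,(\sqrt{p_t}+\sqrt{p_0})\ \to\ \mathbb E[fh].
$$

Indeed, the first factor converges in $L_2$ to $h\sqrt{p_0}/2$. The second is bounded in $L_2$ and converges in $L_2$ to $2f\sqrt{p_0}$ on each set $\{|f|\le K\}$, so it converges weakly.

Taking $f=\varphi_1$ shows that $\beta$ has derivative $\mathbb E[\varphi_1h]$. Next take $f=\beta_0+(A-\pi(S))b(Z)$ with $b$ bounded. Its mean is constant on $\mathbf P$, so $\mathbb E[fh]=0$. By truncation, this orthogonality extends to every $b\in L_2(P_0)$. Since

$$
\varphi_1-\varphi_0=\beta_0+(A-\pi(S))\Big(\frac{m_1(Z)}{\pi(S)}+\frac{m_0(Z)}{1-\pi(S)}\Big),
$$

we obtain $\mathbb E[\varphi_1h]=\mathbb E[\varphi_0h]$.

*The path.* Replace the conditional law of $(Y(0),Y(1))$ given $Z$ under $Q_0$ by the product of its marginals. The resulting law $\bar Q$ lies in $\mathbf Q$ and still generates $P_0$. Under $\bar Q$, the function

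$$
g(W)=\frac{Y(1)-m_1(Z)}{\pi(S)}-\frac{Y(0)-m_0(Z)}{1-\pi(S)}+m_1(Z)-m_0(Z)-\beta_0
$$

is centered and square integrable. The unobserved residual has mean zero given $X$, so $\mathbb E_{\bar Q}[g\mid X]=\varphi_0$.

Let $g_t$ be $g\,\mathbb I\{|tg|\le1/2\}$ minus its mean, and put $dQ_t=(1+tg_t)\,d\bar Q$. This density lies in $[0,2]$, so $Q_t\in\mathbf Q$ and its outcome second moments are bounded in $t$. The corresponding law of $X$ satisfies $dP_t=(1+th_t)\,dP_0$, where $h_t=\mathbb E_{\bar Q}[g_t\mid X]$. As $t\to0$, we have $g_t\to g$ in $L_2(\bar Q)$, and hence $h_t\to\varphi_0$ in $L_2(P_0)$. Thus

$$
\frac{\sqrt{1+th_t}-1}t=\frac{h_t}{1+\sqrt{1+th_t}}\ \to\ \frac{\varphi_0}2\quad\text{in }L_2(P_0),
$$

because the denominator is at least $1$ and tends to $2$ in probability. So $(P_t)$ is a path with score $\varphi_0$, and $(P_{ct})$ has score $c\varphi_0$ for every $c\in\mathbb R$. ∎
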